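# FedCut: Loss Dissimilarity Alone Controls the Number of Messages in Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Communication bounds in federated learning usually measure heterogeneity through gradients or Hessians. We show that a second-moment bound on loss values, the *loss dissimilarity* used by FedADM, is enough by itself. Let the local losses be nonnegative, continuous and convex on a convex body in $\mathbb R^d$. Suppose that their average $F$ has minimum at most $F_0$ and range at most $\Delta\ge\varepsilon$, and that $\frac1n\sum_iF_i^2\le B^2F^2+H^2$ on the body. Put $\sigma^2=(B^2-1)(F_0+\varepsilon)^2+H^2$. Given these constants, our algorithm FedCut finds an $\varepsilon$-minimizer with probability $0.9$ from
$$O\big(d\,(1+\sigma^2/\varepsilon^2)\log(2\Delta/\varepsilon)\big)$$
messages, each a single subgradient from a random learner. No smoothness, Lipschitz bound or gradient similarity is assumed. For $\sigma\ge100\varepsilon$ and large populations, every protocol must contact $\Omega(d\sigma^2/\varepsilon^2)$ learners, so the bound is optimal up to its logarithm.

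We also settle whether $\tilde O(d+\delta^2R^2/\varepsilon^2)$ stochastic subgradients of variance $\delta^2$ suffice to minimize a Lipschitz convex function with a minimizer of norm at most $R$. They do if the noise covariance is at most $(\delta^2/d)I$, with no tail condition. If only its trace is bounded, polynomially more can be necessary.

## 1 Introduction

In federated learning, a central controller trains one model on data held by many learners. When the population is large, the controller can hear from only a sample of it. The required size of that sample depends on how much the learners differ.

Most analyses express this difference through derivatives. FedProx (Li et al., 2020) bounds gradient dissimilarity, and the resource-constrained analysis of Wang et al. (2019) bounds gradient divergence. FedADM (Anonymous) proposes to guide training by a cheaper statistic, the second moment of the learners' losses at the global model. This costs one number per learner and is unchanged by a reparametrization of the model. The convergence analysis of FedADM, however, still rests on Lipschitz constants, smoothness and gradient divergence, and the loss dissimilarity does not appear in its bound. Learners with similar losses can have very different gradients, so it is unclear whether these assumptions can be dropped.

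**Question 1** *Does loss dissimilarity, with no assumption on derivatives, determine how many messages a convex federated problem needs?*

We answer this positively for large populations, up to one logarithmic factor. Our method, FedCut, is a cutting-plane method that lowers the weight of a model instead of discarding it. The contributions are as follows.

- *Loss Dissimilarity Suffices*: For nonnegative convex losses on a convex body, FedCut uses $O(d(1+\sigma^2/\varepsilon^2)\log(2\Delta/\varepsilon))$ subgradients and $O(d\log(2\Delta/\varepsilon))$ aggregations (Theorem 1). A variant, with one learner per aggregation and $B^2$ in place of $B^2-1$, needs the dissimilarity bound only at the visited global models.

- *Optimality*: When $\sigma\ge100\varepsilon$, there are arbitrarily large populations on which $\Omega(d\sigma^2/\varepsilon^2)$ learners must be contacted, even if each reveals its whole loss. When $B=1$ and both $d$ and $H/\varepsilon$ exceed a constant, the uplink bit count is also optimal up to logarithms (Theorem 2).

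- *Gradient Divergence*: Marsden et al. (2025) proved the bound $\tilde O(d+\delta^2R^2/\varepsilon^2)$ for light-tailed isotropic gradient noise and asked whether bounded variance suffices. We prove it whenever the covariance is at most $(\delta^2/d)I$ (Corollary 1) and disprove it in general. With a fresh noise sample at each query, $\Omega(d^{13/12}/\log d)$ queries can be needed when $\delta^2R^2/\varepsilon^2=O(d)$ (Theorem 3).

## 2 Related Work

**Data Heterogeneity** Communication bounds have been developed under gradient dissimilarity (Li et al., 2020; Karimireddy et al., 2020; Woodworth, 2021) and Hessian similarity (Arjevani & Shamir, 2015; Jiang et al., 2024; Tovmasyan et al., 2026). These bounds are dimension-free but depend polynomially on derivative constants. Ours is linear in the dimension and contains no such constants.

For convex losses with bounded range, Feldman (2016) studied sample complexity, and Feldman et al. (2017) gave a statistical-query center-of-gravity method with polynomial dependence on $d$. Brownlees et al. (2015) treat heavy-tailed losses with an estimator that uses whole loss functions. We assume only a second moment and use one subgradient per sample.

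**Aggregation** FedCut builds on the center-of-gravity method (Levin, 1965; Newman, 1965; Bertsimas & Vempala, 2004). Paes Leme et al. (2022) query the centroid of a log-concave density and update it by an affine factor, which requires bounded feedback. Our bound on the logarithm of the update follows Prod (Cesa-Bianchi et al., 2007) and Catoni (2012). MetaGrad (van Erven & Koolen, 2016) obtains second-order regret bounds from gradients, but for linearized losses and under a gradient bound. The new ingredient here is a monotone, log-concave update that cannot increase total mass, however large the gradient is.

**Convergence Guarantee** The closest result we know is that of Marsden et al. (2025). They observe that a cut needs to be accurate only in the direction of the minimizer, and we use this observation too. Under light directional tails it gives a near-optimal bound, while under a variance bound it gives $\tilde O(d+d\delta^2R^2/\varepsilon^2)$.

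Theorem 2 adapts standard arguments from stochastic optimization (Agarwal et al., 2012) and distributed mean estimation (Zhang et al., 2013; Braverman et al., 2016). Theorem 3 combines the function of Nemirovski (1994) with a random-matrix barrier, as Marsden et al. (2022) did for memory lower bounds.

## 3 Federated Optimization: Methods

There are $n$ learners, with losses $F_1,\dots,F_n$ on a convex body $\mathcal W\subset\mathbb R^d$, meaning a compact convex set with nonempty interior. Let $F=\frac1n\sum_iF_i$, with minimizer $w^*$ and minimum $F^*$. An $\varepsilon$-minimizer is a point $w$ with $F(w)\le F^*+\varepsilon$.

In aggregation $k=1,\dots,K$, the controller sends a model $w_k$ to $m$ learners drawn independently and uniformly. Each returns one subgradient of its loss at $w_k$, and $g_k$ denotes their average. The number of messages is $N=Km$. We write $s_+=\max\{s,0\}$ and $s_-=(-s)_+$. Logarithms are natural, and $c,C$ denote positive absolute constants.

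### 3.1 Hard Cuts

The classical method queries the centroid of the remaining body and discards every $x$ with $\langle g_k,x-w_k\rangle>0$. It needs $K=\tilde O(d)$ cuts, none of which may remove the minimizer.

With only a second-moment bound, Chebyshev's inequality and a union bound call for a batch of order $K\sigma^2/\varepsilon^2$, and hence $\tilde O(d^2\sigma^2/\varepsilon^2)$ messages. A scalar median of means does not directly remove the extra factor $d$, because the relevant direction $w^*-w_k$ is unknown.

### 3.2 Definitions in FedCut

**Definition 1 (Loss Dissimilarity)** *For $B\ge1$ and $H\ge0$, the losses are $(B,H)$-dissimilar at $w$ if*
$$\frac1n\sum_{i=1}^nF_i(w)^2\le B^2F(w)^2+H^2.\tag{1}$$

This is Definition 2 of FedADM with fixed constants. For a uniformly random learner $i$, it says that $\operatorname{Var}F_i(w)\le(B^2-1)F(w)^2+H^2$.

**Definition 2 (Soft Cut)** *Let*
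$$\omega(s)=\begin{cases}e^s,&s\le0,\\[2pt] 1+\dfrac{s}{1+es},&s\ge0.\end{cases}$$
*Given $\eta>0$, start from the uniform density $p_1$ on $\mathcal W$ and set*
$$w_k=\int x\,p_k(x)\,dx,\qquad p_{k+1}(x)\propto p_k(x)\,\omega\big(\eta\langle g_k,w_k-x\rangle\big).\tag{2}$$

Each $w_k$ lies in the interior of $\mathcal W$, so subgradients exist there. FedCut runs (2) and returns $w_k$ for a uniformly random $k\le K$.

## 4 FedCut: Theoretical Analysis

The analysis has two steps. We first show that a soft cut never increases total mass. We then show that near-optimal models gain log-weight in expectation whenever the queried model is poor. Monotonicity of $\omega$ lets us express this gain through loss values.

### 4.1 Convergence Analysis

**Assumption 1** *The following hold:*

1) *Each $F_i$ is nonnegative, continuous and convex on $\mathcal W$.*

2) *$F^*\le F_0$ and $\max_{\mathcal W}F-F^*\le\Delta$, where $\Delta\ge\varepsilon>0$.*

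Throughout,
$$\sigma^2=(B^2-1)(F_0+\varepsilon)^2+H^2,\qquad \bar F(w)=\min\{F(w),F^*+\varepsilon\}.$$

**Lemma 4.1** *The function $\omega$ is increasing and log-concave, and $\log\omega(s)\ge s-4s_+^2$. If a real random variable $S$ has mean zero and a log-concave density, then*
$$\mathbb E\,\omega(S)\le1.$$

This is a functional form of Grünbaum's inequality. It holds at every scale of $S$, which is why no gradient bound is needed. The proof is in Appendix A.

**Lemma 4.2** *For any vectors $g_1,\dots,g_K$, even adaptively chosen, and any $Q\subseteq\mathcal W$ of positive volume,*
$$\frac1{\operatorname{vol}Q}\int_Q\sum_{k=1}^K\log\omega\big(\eta\langle g_k,w_k-x\rangle\big)\,dx\le\log\frac{\operatorname{vol}\mathcal W}{\operatorname{vol}Q}.\tag{3}$$

This inequality is deterministic. The next lemma turns it into an optimization guarantee.

**Lemma 4.3** *Suppose that $F\le F^*+\varepsilon/20$ on $Q$ and that $\log(\operatorname{vol}\mathcal W/\operatorname{vol}Q)\le\Gamma$. Suppose that for every $k$ and $x\in Q$ there is a random variable $Y\le\langle g_k,w_k-x\rangle$ such that, conditionally on the earlier aggregations,*
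$$\mathbb EY=\bar F(w_k)-F(x),\qquad \mathbb EY_+^2\le V.$$
*If*
$$\eta=\frac{\varepsilon}{160V},\qquad K\ge\frac{6400\,\Gamma V}{\varepsilon^2},\tag{4}$$
*then FedCut returns an $\varepsilon$-minimizer with probability at least $0.9$.*

The moment condition concerns only a lower bound $Y$ on the linearized loss, and convexity supplies such a bound. Both lemmas are proved in Appendix B.

**Theorem 1 (Upper Bound under Loss Dissimilarity)** *Under Assumption 1, FedCut with parameters (4) returns an $\varepsilon$-minimizer with probability at least $0.9$ in each of the following cases.*

*(a) Inequality (1) holds on $\mathcal W$, the batch size $m\ge1$ is arbitrary, and*
$$\Gamma=d\log(20\Delta/\varepsilon),\qquad V=\varepsilon^2+4\sigma^2/m.$$
*In particular, $m=1+\lfloor4\sigma^2/\varepsilon^2\rfloor$ gives*
$$K=O\Big(d\log\frac{2\Delta}\varepsilon\Big),\qquad N=O\Big(d\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\log\frac{2\Delta}\varepsilon\Big).\tag{5}$$

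*(b) Inequality (1) holds almost surely at $w_1,\dots,w_K$, the batch size is $m=1$, $\Gamma$ is as in (a), and $V=B^2(F_0+\varepsilon)^2+H^2$.*

*Moreover, in case (a), a quantized variant attains (5) with $O(d\log(2d(F_0+\Delta)/\varepsilon))$ expected uplink bits per message.*

The bounds do not depend on $n$ and are affine invariant. When $F_0=H=0$, they give linear convergence with $O(B^2d\log(2\Delta/\varepsilon))$ messages and no condition number. Part (b) uses the dissimilarity exactly where FedADM measures it.

Lemma 4.3 also applies to gradient noise.

**Corollary 1 (Directional Gradient Variance)** *Let $F$ be continuous and convex on $\mathcal W$, with range at most $\Delta\ge\varepsilon$. Suppose each query at $w$ returns an independent vector $g$ with $\mathbb Eg\in\partial F(w)$ and $\operatorname{Var}\langle g,w-x\rangle\le v^2$ for all $x\in\mathcal W$. Then Theorem 1(a) holds with $v$ in place of $\sigma$. In particular, if $\mathcal W$ is a ball of radius $R$ and $\operatorname{Cov}g\preceq(\delta^2/d)I$, it suffices to make*
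$$O\Big(\Big(d+\frac{\delta^2R^2}{\varepsilon^2}\Big)\log\frac{2\Delta}\varepsilon\Big)\tag{6}$$
*queries.*

The proofs of Theorem 1 and Corollary 1 are in Appendix C.

### 4.2 FedCut Algorithm

**Algorithm 1** FedCut

```
Input: body W, accuracy ε, bounds B, H, F0, Δ, batch size m.
Set η and K by (4) and Theorem 1. Let p_1 be uniform on W.
for k = 1 to K do
    w_k ← centroid of p_k.
    Draw m learners independently and uniformly.
    for each drawn learner i in parallel do
        Return one subgradient of F_i at w_k.
    end for
    g_k ← average of the returned vectors.
    p_{k+1}(x) ∝ p_k(x) · ω(η⟨g_k, w_k − x⟩).
end for
Return w_k for a uniformly random k.
```

Suppose, in the spirit of FedADM's resource model, that computing and sending one subgradient costs $c_0$ and that an aggregation costs $b_0$. By (5), a budget of
$$O\Big(d\log\frac{2\Delta}\varepsilon\cdot\Big[b_0+c_0\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\Big]\Big)$$
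suffices. Learners keep no state, and the controller needs only the average of their replies.

Exact centroids are unnecessary. Suppose $w_k$ is within $1/K$ of the centroid in the Mahalanobis norm of $p_k$. A one-dimensional log-concave density with standard deviation $s$ is at most $1/s$ (Lovász & Vempala, 2007), and $\int\omega'<2$. Each normalizing factor is therefore at most $1+2/K$, which adds at most $2$ to $\Gamma$. The controller's task thus reduces to log-concave sampling. We do not analyze its running time.

## 5 Lower Bound Results

### 5.1 Setup

**General Protocols:** In Theorem 2, the controller contacts learners adaptively and produces the output. Randomization, local computation and downlink messages are unrestricted. In part (a), a contacted learner reveals its entire loss. In part (b), replies are self-delimiting bit strings. A protocol is *successful* if it returns an $\varepsilon$-minimizer with probability at least $0.9$ on every instance that satisfies Assumption 1 and satisfies (1) on $\mathcal W$.

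**Fresh Samples:** Theorem 3 uses the stochastic oracle model of Corollary 1. Each query is answered by a new learner, whose loss is $F+\langle\xi,\cdot\rangle$ for an independent centered vector $\xi$. The mean-square gradient divergence is $\delta^2=\mathbb E\|\xi\|^2$.

### 5.2 Results

**Theorem 2 (Lower Bound under Loss Dissimilarity)**

*(a) Let $d\ge1$, $B\ge1$ and $H,F_0\ge0$ satisfy $\sigma\ge100\varepsilon$, and let $\Delta\ge8\varepsilon$. There are a convex body and arbitrarily large $n$ for which every successful protocol contacts, in the worst case, more than $d\sigma^2/(60000\,\varepsilon^2)$ learners.*

*(b) Let $B=1$, $d\ge50$, $H\ge C\varepsilon$, $F_0\ge H\sqrt d$ and $\Delta\ge2H$. There is an $n$ for which every successful protocol on the unit ball uses at least $c\,d^2H^2/\varepsilon^2$ expected uplink bits on some instance.*

Part (a) matches (5) up to its logarithm, and up to a constant when $\Delta=O(\varepsilon)$. In this regime, one subgradient per learner is almost as useful in the worst case as that learner's whole dataset. The proof is in Appendix D.

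**Theorem 3 (Lower Bound under Gradient Divergence)** *For all integers $\ell\ge C$ and $d\ge C\ell^4$, there are $\varepsilon\in[1/d,1]$ and a centered Gaussian vector $\xi\in\mathbb R^d$, with $\delta^2/\varepsilon^2\le C\ell^{12}$, for which the following holds. Suppose each query in $\mathbb R^d$ returns the value and a subgradient of $F+\langle\xi,\cdot\rangle$, with a fresh $\xi$. Consider a randomized algorithm that finds an $\varepsilon$-minimizer with probability at least $2/3$ for every convex, $Cd$-Lipschitz $F$ with a minimizer of norm at most $3$, under every subgradient selection rule. It makes at least*
$$c\,\ell d/\log d$$
*queries in the worst case.*

Taking $d=\ell^{12}$ gives $\Omega(d^{13/12}/\log d)$ queries, although $d+\delta^2R^2/\varepsilon^2=O(d)$. The covariance condition behind (6) therefore cannot be weakened to $\operatorname{tr}\operatorname{Cov}g\le\delta^2$, even for Gaussian noise. The obstacle is noise concentrated in few directions, whereas heavy tails alone are harmless. The proof is in Appendix E.

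## 6 Conclusion

For nonnegative convex losses and large populations, loss dissimilarity determines the number of messages up to one logarithm whenever $\sigma\ge100\varepsilon$. Soft cuts attain this number without any assumption on derivatives.

We have not shown that the logarithm is needed in the term $d\sigma^2/\varepsilon^2$, or that the number of aggregations is optimal. The optimal cost for small populations and the sharp exponent in Theorem 3 also remain open.

## 7 Reproducibility

The paper contains no experiments. Besides elementary probability and information inequalities, the proofs use the following published facts.

- **(F1)** Linear images of log-concave distributions are log-concave, and a log-concave distribution on $\mathbb R$ has log-concave tail functions. If its mean is zero, then $\Pr[S\le0]\ge1/e$ (Grünbaum, 1960; Lovász & Vempala, 2007).
- **(F2)** After an affine change of coordinates, a convex body in $\mathbb R^d$ contains the unit ball and lies in the concentric ball of radius $d$ (John, 1948).
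- **(F3)** For $n\ge d$ independent uniform sign vectors $X_i\in\{\pm1\}^d$, we have $\|\frac1n\sum_iX_iX_i^\top\|\le C_0^2$ with probability at least $0.99$, where $C_0\ge1$ is absolute. A standard Gaussian matrix with both dimensions at most $d$ has norm at most $3\sqrt d$ with probability at least $1-2e^{-cd}$. For $u$ uniform on the unit sphere of $\mathbb R^r$ and a fixed subspace $U$ of dimension at most $\ell$, we have $\Pr[\|P_Uu\|>C\sqrt{\ell/r}]\le2e^{-\ell}$ (Vershynin, 2018).

## References

A. Agarwal, P. Bartlett, P. Ravikumar, and M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory*, 2012.

Anonymous. FedADM: Adaptive federated learning via dissimilarity measure. Manuscript under review.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

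D. Bertsimas and S. Vempala. Solving convex programs by random walks. *J. ACM*, 2004.

M. Braverman, A. Garg, T. Ma, H. Nguyen, and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

C. Brownlees, E. Joly, and G. Lugosi. Empirical risk minimization for heavy-tailed losses. *Ann. Statist.*, 2015.

O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

V. Feldman, C. Guzmán, and S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*, 2017.

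B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.

X. Jiang, A. Rodomanov, and S. Stich. Stabilized proximal-point methods for federated optimization. arXiv:2407.07084, 2024.

F. John. Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*, 1948.

S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

A. Levin. On an algorithm for the minimization of convex functions. *Soviet Math. Doklady*, 1965.

T. Li, A. K. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar, and V. Smith. Federated optimization in heterogeneous networks. *MLSys*, 2020.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

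A. Marsden, L. O'Carroll, A. Sidford, and C. Zhang. Isotropic noise in stochastic and quantum convex optimization. *NeurIPS*, 2025.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.

D. Newman. Location of the maximum on unimodal surfaces. *J. ACM*, 1965.

R. Paes Leme, C. Podimata, and J. Schneider. Corruption-robust contextual search through density updates. *COLT*, 2022.

Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, and S. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.

T. van Erven and W. Koolen. MetaGrad: Multiple learning rates in online learning. *NeurIPS*, 2016.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

S. Wang, T. Tuor, T. Salonidis, K. Leung, C. Makaya, T. He, and K. Chan. Adaptive federated learning in resource constrained edge computing systems. *IEEE JSAC*, 2019.

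B. Woodworth. The minimax complexity of distributed optimization. arXiv:2109.00534, 2021.

Y. Zhang, J. Duchi, M. Jordan, and M. Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. *NeurIPS*, 2013.

## A Proof of Lemma 4.1

On $s<0$, the derivative of $\log\omega$ is $1$. On $s\ge0$, the function $\omega$ is increasing and concave, with $\omega(0)=\omega'(0)=1$. Hence $\log\omega$ is increasing and concave on $\mathbb R$.

For $s\ge0$, put $u=s/(1+es)$, so that $s-es^2\le u\le s$. Then
$$\log\omega(s)\ge u-u^2/2\ge s-(e+\tfrac12)s^2\ge s-4s^2.$$
For $s\le0$ we have $\log\omega(s)=s$.

Now let $\mu=\mathbb ES_+=\mathbb ES_->0$ and $q=\Pr[S<0]$. By (F1), $q\ge1/e$, and $G(t)=\Pr[S<-t]$ is log-concave on $[0,\infty)$. The function $G_0(t)=qe^{-qt/\mu}$ has the same value at $0$ as $G$ and the same integral $\mu$.

Since $\log(G/G_0)$ is concave and vanishes at $0$, there is $t_0\in[0,\infty]$ with $G\ge G_0$ before $t_0$ and $G\le G_0$ after it. Therefore
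$$\int_0^\infty e^{-t}(G-G_0)\,dt=\int_0^\infty(e^{-t}-e^{-t_0})(G-G_0)\,dt\ge0.$$
It follows that
$$\mathbb E\big(1-e^{-S_-}\big)=\int_0^\infty e^{-t}G(t)\,dt\ge\frac{\mu}{1+\mu/q}\ge\frac\mu{1+e\mu}.$$
By Jensen's inequality, $\mathbb E\frac{S_+}{1+eS_+}\le\frac\mu{1+e\mu}$. The claim follows from
$$\omega(S)=1+\frac{S_+}{1+eS_+}-\big(1-e^{-S_-}\big).\qquad\blacksquare$$

## B Proofs of Lemmas 4.2 and 4.3

**Lemma 4.2.** By induction, every $p_k$ is log-concave. For $x\sim p_k$, the variable $\eta\langle g_k,w_k-x\rangle$ has mean zero, and it is either identically zero or has a log-concave density. By Lemma 4.1, every normalizing factor in (2) is at most $1$. Multiplying these factors gives
$$\int_{\mathcal W}\prod_{k=1}^K\omega\big(\eta\langle g_k,w_k-x\rangle\big)\,dx\le\operatorname{vol}\mathcal W.$$
Restrict the integral to $Q$, divide by $\operatorname{vol}Q$, and apply Jensen's inequality to the logarithm. $\blacksquare$

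**Lemma 4.3.** Fix $k$ and $x\in Q$. By Lemma 4.1,
$$\log\omega\big(\eta\langle g_k,w_k-x\rangle\big)\ge\log\omega(\eta Y)\ge\eta Y-4\eta^2Y_+^2.$$
The expectation of the left side is thus at least
$$\eta\big(\mathbb E\bar F(w_k)-F^*-\varepsilon/20\big)-4\eta^2V.$$
Take expectations in (3). The order of integration may be exchanged because $\log\omega$ is bounded above. Using (4), we obtain
$$\frac1K\sum_{k=1}^K\mathbb E\big[\bar F(w_k)-F^*\big]\le\frac\varepsilon{20}+4\eta V+\frac\Gamma{\eta K}\le\frac\varepsilon{20}+\frac\varepsilon{40}+\frac\varepsilon{40}=\frac\varepsilon{10}.$$
The function $\bar F-F^*$ is nonnegative and equals $\varepsilon$ at every point that is not an $\varepsilon$-minimizer. The failure probability is therefore at most $1/10$. $\blacksquare$

## C Proofs of Theorem 1 and Corollary 1

Put $\lambda=\varepsilon/(20\Delta)$ and $Q=(1-\lambda)w^*+\lambda\mathcal W$. By convexity, $F\le F^*+\varepsilon/20$ on $Q$. Also $\log(\operatorname{vol}\mathcal W/\operatorname{vol}Q)=d\log(20\Delta/\varepsilon)$. It remains to construct the variable $Y$ of Lemma 4.3.

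Condition on the past, write $w=w_k$, and fix $x\in Q$. Choose $\theta\in(0,1]$ with $\theta F(w)=\bar F(w)$. For a subgradient $g$ of $F_i$ at $w$, convexity and nonnegativity give
$$\langle g,w-x\rangle\ge F_i(w)-F_i(x)\ge\theta F_i(w)-F_i(x).\tag{7}$$
Let $Y$ be the average of the right side of (7) over the batch. Then $Y\le\langle g_k,w-x\rangle$, and $\mathbb EY=\bar F(w)-F(x)\in[-\varepsilon,\varepsilon]$.

**Part (a).** Both $\theta F(w)$ and $F(x)$ lie in $[0,F_0+\varepsilon]$. By (1), each of $\theta F_i(w)$ and $F_i(x)$ has variance at most $\sigma^2$. Hence $\operatorname{Var}Y\le4\sigma^2/m$ and $\mathbb EY^2\le\varepsilon^2+4\sigma^2/m$.

**Part (b).** With $m=1$ we have $Y_+\le\theta F_i(w)$, because $F_i(x)\ge0$. Using (1) at $w$ alone,
$$\mathbb EY_+^2\le B^2(F_0+\varepsilon)^2+H^2.$$

**Quantization.** Use the coordinates of (F2), and now put $\lambda=\varepsilon/(40\Delta)$. Start (2) from the uniform density on $(1-\lambda)\mathcal W$, and take $Q=(1-2\lambda)w^*+\lambda\mathcal W$. This set lies in $(1-\lambda)\mathcal W$, and $F\le F^*+2\lambda\Delta=F^*+\varepsilon/20$ on it. The proofs in Appendix B apply unchanged with $\Gamma=d\log(40\Delta/\varepsilon)$.

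Each learner rounds each coordinate of its subgradient, independently and without bias, to an adjacent multiple of $\varepsilon/d$. Since $\|w-x\|\le2d$, this adds a centered term of variance at most $\varepsilon^2$ to $\langle g_k,w-x\rangle$. The term is uncorrelated with $Y$. Adding it to $Y$ allows $V=2\varepsilon^2+4\sigma^2/m$, which preserves (5).

The points $w\pm\lambda e_j$ lie in $\mathcal W$. By convexity and nonnegativity, the $j$-th coordinate of any subgradient of $F_i$ at $w$ has absolute value at most
$$\big(F_i(w+\lambda e_j)+F_i(w-\lambda e_j)\big)/\lambda.$$
The mean of this bound is at most $2(F_0+\Delta)/\lambda$. An integer $z$ has a self-delimiting code of length $O(\log(2+|z|))$, so Jensen's inequality gives the stated expected message length. $\blacksquare$

**Corollary 1.** Use the original set $Q$ and define
$$Y=\langle g_k-\mathbb Eg_k,w-x\rangle+\bar F(w)-F(x).$$
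Since $\langle\mathbb Eg_k,w-x\rangle\ge F(w)-F(x)$, we have $Y\le\langle g_k,w-x\rangle$. The variable $Y$ has the required mean, and $\mathbb EY^2\le\varepsilon^2+v^2/m$. For (6), take $v^2=4R^2\delta^2/d$. $\blacksquare$

## D Proof of Theorem 2

### D.1 Number of Learners

Suppose a successful protocol contacts at most $N\le d\sigma^2/(60000\varepsilon^2)$ learners. In each of two cases, we give finitely many learner types with rational probabilities. The population has exactly these proportions and is arranged in uniformly random order.

The contacted learners form a sample without replacement, whose law is within total variation $N^2/n$ of an independent sample. Take $n\ge20N^2$, divisible by all the denominators. It then suffices to rule out success probability $0.85$ from $N$ independent losses.

**Case 1: $H^2>\sigma^2/2$ or $F_0<16\varepsilon$.** In this case $H^2>\sigma^2/2$ or $B^2\ge\sigma^2/(578\varepsilon^2)$. Choose a rational $p$ between $1800\varepsilon^2/\sigma^2$ and $2000\varepsilon^2/\sigma^2$, so that $p<1$.

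Let $\mathcal W$ be the unit ball and let $w^*$ be uniform on its boundary. With probability $1-p$ a learner has zero loss. Otherwise its loss is
$$\frac{4\varepsilon}p\,|\langle a,w-w^*\rangle|,\qquad a\text{ uniform on }\{\pm1\}^d.$$
Write $t=\|w-w^*\|\le2$. Since $\mathbb E\langle a,w-w^*\rangle^4\le3t^4$, Hölder's inequality gives $4\varepsilon t/\sqrt3\le F(w)\le4\varepsilon t$. Thus $F^*=0$ and the range is at most $8\varepsilon$. The second moment of the loss is
$$16\varepsilon^2t^2/p\le\min\{64\varepsilon^2/p,\;3F(w)^2/p\},$$
so (1) holds under either alternative.

Let $U$ be the span of the observed vectors $a$, which is independent of $w^*$. Since $Np\le d/16$, we have $\dim U<d/4$ with probability at least $3/4$. Given this, Markov's inequality yields $\|P_Uw^*\|^2<3/4$ with probability at least $2/3$. So $\|P_{U^\perp}w^*\|>1/2$ with probability at least $1/2$.

Reflecting $w^*$ in $U$ preserves its law and all observations. On the event just described, the two candidates are more than $1$ apart. With probability at least $1/4$, the output is therefore more than $1/2$ from $w^*$, and its error exceeds $2\varepsilon/\sqrt3>\varepsilon$.

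**Case 2: $H^2\le\sigma^2/2$ and $F_0\ge16\varepsilon$.** Here $(B^2-1)F_0^2\ge\sigma^2/8$. Put $A=\min\{F_0/2,\sigma/12\}\ge8\varepsilon$, and choose rationals
$$p\in\Big[\frac{128A^2}{\sigma^2},\frac{144A^2}{\sigma^2}\Big],\qquad\kappa\in\Big[\frac{3\varepsilon}A,\frac{4\varepsilon}A\Big].$$
Then $p\le1$ and $\kappa\le1/2$.

Let $\mathcal W=[-1,1]^d$ and let $s$ be a uniform hidden sign vector. With probability $1-p$ a learner has the constant loss $F_0/2$. Otherwise its loss is
$$F_0/2+(A/p)(1-\zeta w_j),$$
where $j$ is a uniform coordinate and $\zeta\in\{\pm1\}$ has conditional mean $\kappa s_j$.

We have $F\ge F_0/2$ and $F^*\le F_0$. The loss variance is at most $4A^2/p\le\sigma^2/32\le(B^2-1)F^2$, so (1) holds. Moreover,
$$F(w)-F^*=A\kappa\big(1-\langle s,w\rangle/d\big)\in[0,8\varepsilon].$$

Flipping $s_j$ changes the law of the sample by a Kullback–Leibler divergence of
$$\frac{Np}d\,\kappa\log\frac{1+\kappa}{1-\kappa}\le\frac{3Np\kappa^2}d\le\frac18.$$
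By Pinsker's inequality, the output $\hat w$ satisfies $\mathbb E[s_j\hat w_j]\le1/4$ for every $j$. Its expected error is thus at least $2.25\varepsilon$. Success probability $0.85$ would bound the expected error by $0.85\varepsilon+0.15\cdot8\varepsilon=2.05\varepsilon$, a contradiction. $\blacksquare$

### D.2 Number of Bits

Put $a=H/C_0$ and $n=\lfloor da^2/(400\varepsilon^2)\rfloor$. Then $n\ge d$ when $H\ge20C_0\varepsilon$. For independent uniform $X_i\in\{\pm1\}^d$, let
$$F_i(w)=a\big(\sqrt d-\langle X_i,w\rangle\big)$$
on the unit ball. These losses are nonnegative, and $F^*\le H\sqrt d$. On the event in (F3), which has probability at least $0.99$, the loss variance is at most $H^2$ and the range of $F$ is at most $2H$. The instance is then admissible.

Suppose a successful protocol uses at most $b$ expected uplink bits on every admissible instance. Stop it after $100b$ bits. On the random instance it then fails with probability at most $0.12$. Fix its randomness so that this remains true.

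Write $\bar X=\frac1n\sum_iX_i$ and $t=\sqrt{d/n}$, so that $\varepsilon/a\le t/20$. We have $\mathbb E\|\bar X\|^2=t^2$ and $\operatorname{Var}\|\bar X\|^2\le2t^4/d$. Hence $\mathbb E\big|\|\bar X\|-t\big|\le t\sqrt{2/d}\le t/5$. On success, $\langle\bar X,\hat w\rangle\ge\|\bar X\|-\varepsilon/a$, and always $\langle\bar X,\hat w\rangle\ge-\|\bar X\|$. Therefore
$$\mathbb E\langle\bar X,\hat w\rangle\ge(0.76-0.2-0.05)\,t\ge t/2.\tag{8}$$

Let $\Pi$ be the uplink transcript. The inputs consistent with $\Pi$ form a product set $A_1\times\dots\times A_n$, so the $X_i$ are conditionally independent. Put $z_i=\mathbb E[X_i\mid\Pi]$. For $i\ne j$,
$$\mathbb E\langle z_i,z_j\rangle=\mathbb E\langle X_i,X_j\rangle=0.$$
Jensen's inequality and $\mathbb Ee^{\langle z,X_i\rangle}\le e^{\|z\|^2/2}$ give $\|z_i\|^2\le2\log(2^d/|A_i|)$. The sum over $i$ of these logarithms is the negative log-probability of the transcript. Its mean is the entropy of $\Pi$, which is at most $(100b+1)\log2$. Since $\hat w$ is a function of $\Pi$,
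$$\mathbb E\langle\bar X,\hat w\rangle\le\frac1n\Big(\sum_i\mathbb E\|z_i\|^2\Big)^{1/2}\le\frac{\sqrt{2(100b+1)\log2}}n.$$
Comparing with (8) gives $b=\Omega(nd)=\Omega(d^2H^2/\varepsilon^2)$. $\blacksquare$

## E Proof of Theorem 3

We place a low-dimensional hard function inside a narrow random valley. Minimizing that function requires reaching the valley in $\ell$ independent directions. The noise hides the valley's slope, so these directions together require $\Omega(\ell d)$ nats of information, while a query supplies $O(\log d)$.

**Construction.** Let $r=C_1\ell^4$ for a large absolute integer $C_1$, and let $q=d-r\ge d/2$. Set
$$\gamma=\frac1{8\ell^{3/2}},\qquad\rho=\frac\gamma8,\qquad a=\frac{10}\rho,\qquad L=3a\sqrt d,\qquad\varepsilon=\frac1{4\sqrt\ell}.$$
Draw independent uniform unit vectors $u_1,\dots,u_\ell\in\mathbb R^r$, and an independent matrix $M\in\mathbb R^{q\times r}$ with i.i.d. $\mathcal N(0,a^2)$ entries. For $w=(x,y)\in\mathbb R^r\times\mathbb R^q$, define
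$$F(x,y)=\max\Big\{\max_{j\le\ell}\big(\langle u_j,x\rangle-j\gamma\big),\ \ \|Ly-Mx\|_\infty-1,\ \ 2\|x\|-3\Big\}.$$
This is a maximum of $\ell$ *chain pieces*, $2q$ affine *barrier pieces*, and one further piece.

The noise $\xi$ has law $\mathcal N(0,a^2rI_r)$ in the $x$ coordinates and is zero in the $y$ coordinates. Thus $\delta^2=a^2r^2=O(\ell^{12}\varepsilon^2)$.

The oracle selects a maximal piece by a fixed tie-breaking order. It returns that piece's label and its gradient plus $\xi$. Each piece is positively homogeneous up to a known constant, so this answer also determines the value $F(w)+\langle\xi,w\rangle$.

Consider an algorithm making $N\le c\ell d/\log d$ queries, and count its output as query $N+1$. Call a query *admitted* if
$$\|x\|\le3\quad\text{and}\quad\|Ly-Mx\|_\infty\le4.$$
At any other query, $F>3$ and no chain piece is maximal. Call an admitted query a *pivot* if its $x$ is at distance greater than $\rho$ from the span of the $x$ parts of the earlier pivots.

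**Step 1: there are few pivots.** Let $E$ be the event that there are at least $\ell$ pivots. Let $\mathbb P$ be the joint law of the instance, the algorithm's randomness and the transcript.

Define a reference law $\mathbb P_0$ by changing only the answers. Each label is drawn uniformly at random. The accompanying vector is generated from that label as before, except that $M$ is replaced by $0$ in the gradient of a barrier piece. Under $\mathbb P_0$, the queries are independent of $M$.

Condition on the queries under $\mathbb P_0$. Fix $\ell$ of them, each with $x$ part more than $\rho$ from the span of the preceding chosen $x$ parts. Given the products of $M$ with the preceding ones, $Mx$ has independent Gaussian coordinates of standard deviation at least $a\rho=10$. Each coordinate falls in a prescribed interval of length $8$ with probability at most $8/(10\sqrt{2\pi})<1/e$. A union bound gives
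$$\mathbb P_0(E)\le(N+1)^\ell e^{-\ell q}\le e^{-\ell d/4}.$$

The rows $M_i$ satisfy $\mathbb Ee^{\|M_i\|^2/(4a^2)}=2^{r/2}$, and hence $\mathbb E\max_i\|M_i\|^2\le a^2(2r+4\log q)$. The chain rule gives
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le N\Big(\log(2q+\ell+1)+\frac{\mathbb E\max_i\|M_i\|^2}{2a^2r}\Big)=O(N\log d).$$
By data processing, for small enough $c$,
$$\mathbb P(E)\le\frac{\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)+\log2}{\log(1/\mathbb P_0(E))}\le0.1.$$

**Step 2: each pivot exposes at most one more chain piece.** For $1\le i\le\ell$, let *run $i$* be the execution with only the first $i$ chain pieces present. All runs share $M$, the noise and the algorithm's randomness. Run $\ell$ is the true execution.

Let $U_i$ be the span of the $x$ parts of the first $i$ pivots of run $i$, or of all its pivots if there are fewer. Put $U_0=\{0\}$. The subspace $U_i$ is independent of $u_j$ for every $j>i$. By (F3), for large $C_1$ and $\ell$, the following hold together with probability at least $0.9$:
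$$\|P_{U_i}u_j\|\le\frac\gamma{24}\ \ (i<j),\qquad|\langle u_i,u_j\rangle|\le\frac1{4\ell}\ \ (i\ne j),\qquad\|M\|\le L.\tag{9}$$

Assume (9). If $\|x\|\le3$ and $x$ is within $\rho$ of $U_i$, then
$$|\langle u_j,x\rangle|\le3\cdot\frac\gamma{24}+\rho=\frac\gamma4\qquad\text{for all }j>i.\tag{10}$$
At such a point, chain piece $i+1$ strictly exceeds every later chain piece.

We claim that runs $i,\dots,\ell$ make identical queries up to and including the $i$-th pivot, or throughout if there is no such pivot. This is vacuous for $i=0$. Suppose it holds for some $i<\ell$. If there is no $i$-th pivot and $i\ge1$, it holds for $i+1$ as well. Otherwise, start from the $i$-th pivot, or from the first query if $i=0$. Until the next pivot, every query is either not admitted or has its $x$ within $\rho$ of $U_i$. In both cases runs $i+1,\dots,\ell$ receive the same answer and so make the same next query. This proves the claim for $i+1$.

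If $E$ fails, the true run has exactly $i<\ell$ pivots, and by the claim their $x$ parts span $U_i$. Its output is either not admitted or satisfies (10) with $j=\ell$. In both cases,
$$F(\hat w)\ge-\gamma/4-\ell\gamma>-\frac1{4\sqrt\ell}.\tag{11}$$

**Step 3: the optimum is lower.** Still assuming (9), take
$$x^\circ=-\frac{\sum_ju_j}{\|\sum_ju_j\|},\qquad y^\circ=\frac{Mx^\circ}L.$$
For every $j$,
$$\langle u_j,x^\circ\rangle\le-\frac{3/4}{\sqrt{5\ell/4}}\le-\frac1{2\sqrt\ell}.$$
The other two terms of $F$ equal $-1$ at $(x^\circ,y^\circ)$. Hence $F^*\le-1/(2\sqrt\ell)$, and by (11) the output is not an $\varepsilon$-minimizer.

It remains to check that the instance is admissible under (9). The function $F$ is convex, coercive and $2L$-Lipschitz, with $L=O(d)$. Since $F^*<0$, a minimizer has $\|x\|\le3/2$ and $\|y\|\le(\frac32\|M\|+\sqrt q)/L\le2$, so its norm is at most $3$.

With probability at least $0.8$, (9) holds and $E$ fails. The instance is then admissible and the algorithm fails on it. This contradicts a failure probability of at most $1/3$ on every admissible instance. $\blacksquare$
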